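# A Complexity Dichotomy for Optimal Exact Correlated Equilibria in Two-Player Extensive-Form Games with Noisy Sunspots

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear program of von Stengel and Forges computes optimal correlated equilibria in two-player games with public chance moves, and more generally in triangle-free games. In other games it is only a relaxation. We prove a converse that applies to one game at a time. Fix a finite two-player perfect-recall game and an objective, and add *noisy sunspots*: private signals with full joint support that affect no payoff and tell neither player anything about the original game. Then either such signals never change the optimal equilibrium value, or approximating that value within some additive constant is NP-hard. In the second case, every rational threshold strictly between the original value and the supremum attainable with signals is hard.

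The result holds for exact extensive-form correlated, extensive-form coarse correlated, and normal-form coarse correlated equilibria, with no assumption of strict incentives. If the linear program has a strictly positive feasible point, and also for almost all payoffs in one-shot Bayesian games, the easy case occurs precisely when the program is exact. An example shows that the dichotomy fails without noise, unless P = NP.

## 1 Introduction

A mediator who can recommend moves but cannot enforce them would like to select the best correlated equilibrium of a game. Von Stengel and Forges [17] showed that this is NP-hard in two-player extensive-form games with chance moves, and gave a polynomial-size linear program for games without them. The program optimizes over a polytope $\mathcal V$ containing the set $\Xi$ of correlation plans. Farina and Sandholm [9] proved that $\Xi=\mathcal V$ in triangle-free games, which include all games with public chance.

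Later work has mostly parameterized the information structure or classified worst cases. Zhang, Farina, Celli and Sandholm [18] gave algorithms that are exponential only in a measure of private information. Cheval, Horn, Paul and Shirmohammadi [7] established NP-completeness in general. These results do not say what a gap in the linear program means for a *particular* payoff structure. It could be a weakness of the program, or evidence that the strategic situation is hard.

We answer this question for algorithms that must cope with payoff-irrelevant signals.

- For every two-player game, noisy sunspots are either useless or NP-hard to exploit optimally. A finite criterion decides which (Theorem 1).
- Under a support condition, which holds for almost all payoffs in one-shot Bayesian games, the criterion is exactness of the von Stengel–Forges program. On such games and their extensions, the program computes the optimal value whenever any polynomial-time algorithm does, unless P = NP (Corollary 1).
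- The easy side includes games with arbitrary private chance: the program is exact for welfare-optimal extensive-form correlated equilibrium in exit games with complementarities and unobserved exits (Theorem 2).

```
gap ⇒ deck of cards ⇒ critical template ⇒ tests ⇒ hard target ⇒ dichotomy
        Lemma 2         Lemmas 3, 4     Lemmas 5–7  Theorem 3    Theorem 1
```

*Figure 1: The steps of the hardness proof.*

The closest precedent is the theorem of Thapper and Živný [16]: a finite-valued constraint language is either solved by its basic linear relaxation or NP-hard. That theorem corresponds to one-shot games with identical interests, where incentives can be ignored. Here every signal creates new incentive constraints on a *distribution* over plans, and these must hold exactly. They may have no slack, so even a gadget of tiny weight can destroy the equilibrium being tested. Our reduction therefore gives every signal exactly the same conditional correlation plan.

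Uninformative signals that enlarge the set of equilibria are studied under the name *belief invariance* [2, 14]. Their connection with linear relaxations parallels the symmetric constructions of Kolmogorov, Thapper and Živný [13] and of Barto and Butti [4]. Our deck of cards is a sequential version of that idea.

## 2 Preliminaries

**Extensive-form games.** Games are finite, with two players, perfect recall and rational data. A *sequence* of a player is either $\varnothing$ or a pair $(I,a)$ of an information set and an action. The parent sequence of $I$ is $\sigma(I)$. A leaf $z$ has chance probability $p(z)$, payoffs $u_i(z)$, objective value $f(z)$, and last sequences $\sigma_1(z),\sigma_2(z)$.

A pair $(\sigma_1,\sigma_2)$ *lies along* $z$ if the path to $z$ meets the information sets of its nonempty members. It is *relevant* if it lies along some leaf.

**Correlation plans.** A distribution over pairs of pure plans induces a vector $v$ indexed by relevant pairs: $v[\sigma_1,\sigma_2]$ is the probability that the plans play $\sigma_1$ and $\sigma_2$. These vectors form $\Xi$. The polytope $\mathcal V\supseteq\Xi$ consists of the nonnegative vectors satisfying $v[\varnothing,\varnothing]=1$ and
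$$\sum_a v[(I,a),\sigma_2]=v[\sigma(I),\sigma_2],\qquad \sum_b v[\sigma_1,(J,b)]=v[\sigma_1,\sigma(J)]$$
whenever the pairs are relevant. For $v\in\mathcal V$, the product of its marginals, $v^\times[\sigma_1,\sigma_2]=v[\sigma_1,\varnothing]\,v[\varnothing,\sigma_2]$, lies in $\Xi$. Distances are in the maximum norm.

**Equilibria.** A deviation of Player 1 consists of an information set $I$, a trigger sequence $\tau$, and a continuation plan $\pi$ from $I$. Its gain is
$$\sum_{z\text{ below }I}p(z)u_1(z)\Big(\pi[\sigma_1(z)]\,v[\tau,\sigma_2(z)]-\mathbf 1[\sigma_1(z)\succeq\tau]\,v[\sigma_1(z),\sigma_2(z)]\Big).\tag{1}$$
Player 2 is symmetric. The three solution concepts [8, 17] differ in their triggers:

- Extensive-form correlated equilibrium (EFCE) uses $\tau=(I,a)$.
- Extensive-form coarse correlated equilibrium uses $\tau=\sigma(I)$.
- Normal-form coarse correlated equilibrium uses $\tau=\varnothing$, a complete plan $\pi$, and all leaves.

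Fix one concept. Let $\mathcal E\subseteq\mathcal V$ be the polytope on which no gain is positive, and put $f(v)=\sum_zp(z)f(z)v[\sigma_1(z),\sigma_2(z)]$. Define
$$\mathrm{OPT}(\Gamma)=\max_{\mathcal E\cap\Xi}f,\qquad \mathrm{LP}(\Gamma)=\max_{\mathcal E}f.$$
The second value is computable in polynomial time [8, 17].

## 3 Sunspot Extensions

**Definition 1.** A *sunspot extension* of $\Gamma$ is obtained by inserting chance nodes, whose probabilities may depend on the entire past. Their outcomes do not affect the original moves, chance probabilities, payoffs or objective. Before each of her moves, a player sees a signal determined by the inserted outcomes so far. Her information sets are the pairs $(I,s)$, where $s$ lists her signals.

Holding the original moves fixed on the path to $z$ gives a law $P_z$ of the signals. For each relevant pair, we require the joint law of the two lists held at its information sets to be the same for every leaf along which it lies. (The list for $\varnothing$ is empty.) The extension is *noisy* if the support of each such law is a product set.

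In particular, the law of a player's list at $I$ does not depend on which node of $I$ she is at. Three examples show what such signals can do.

**First example.** In a triangle-free game, $\mathrm{OPT}=\mathrm{LP}$ [9]. Lemma 1 below implies that no extension changes this value, although extensions need not be triangle-free.

**Second example.** The players privately observe independent uniform bits $t_1,t_2$ and simultaneously choose bits $a_1,a_2$. The payoffs and the objective are 1 if $a_1\oplus a_2=t_1t_2$, and 0 otherwise. The optimum is $3/4$. Now give the players individually uniform bits whose sum modulo 2 is $t_1t_2$ with probability $0.99$. This is a noisy Popescu–Rohrlich box [15], and it raises the optimum to at least $0.99$.

**Third example.** Add an action *out*, which pays 0. A player who stays in receives 0 if the other stays in and the parity condition holds, and $-1$ otherwise. The objective is the probability that both stay in. Here $\mathrm{OPT}=0$ and $\mathrm{LP}=1$.

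In any extension, the equilibria are the distributions under which nobody ever receives $-1$. The optimum is therefore the total probability of those components of the graph of connected information sets whose parity equations are consistent. It is computable in polynomial time. It equals 1 with a noiseless box, and 0 in every noisy extension.

### 3.1 The Dichotomy

The third example shows that only part of the gap between LP and OPT may survive noise. The following definition isolates that part.

**Definition 2.** A point $v\in\mathcal V$ is *rectangular* if $v$ and $v^\times$ have the same support. Let $\mathcal V^\circ$ be the set of convex combinations of rectangular points, and let $\mathrm{LP}^\circ(\Gamma)=\sup_{\mathcal E\cap\mathcal V^\circ}f$.

Pure correlation plans are rectangular, so $\mathrm{OPT}\le\mathrm{LP}^\circ\le\mathrm{LP}$. The middle value can be computed in finite time by enumerating families of supports.

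**Theorem 1.** *Fix a two-player game $\Gamma$, an objective, and any of the three solution concepts.*

1. *Every noisy extension $\Gamma'$ satisfies $\mathrm{OPT}(\Gamma)\le\mathrm{OPT}(\Gamma')\le\mathrm{LP}^\circ(\Gamma)$. If the two bounds agree, an optimal equilibrium of $\Gamma$ remains optimal in every noisy extension.*
2. *For every rational $c$ with $\mathrm{OPT}(\Gamma)<c<\mathrm{LP}^\circ(\Gamma)$, there is $\delta>0$ such that it is NP-hard to distinguish noisy extensions with $\mathrm{OPT}(\Gamma')\ge c$ from those with $\mathrm{OPT}(\Gamma')\le c-\delta$.*

**Proposition 1.** *We have $\mathrm{LP}^\circ=\mathrm{LP}$ in each of the following cases:*

1. *$\mathcal E$ contains a strictly positive vector, as it does when $\Gamma$ has a completely mixed Nash equilibrium.*
2. *$\Gamma$ is a one-shot simultaneous-move Bayesian game whose payoffs lie outside a set of measure zero determined by its types, prior and actions.*

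**Corollary 1.** *Let $\mathcal C$ be a class of two-player games with objectives, each satisfying $\mathrm{LP}^\circ=\mathrm{LP}$. If the linear program is exact on $\mathcal C$, it computes the optimal value of every sunspot extension of every member. Otherwise, approximating that value within some additive constant is NP-hard.*

### 3.2 A Tractable Class with Private Chance

In an *exit game*, chance first draws a state $\omega$. In each round, each remaining player observes an arbitrary private function of $\omega$ and either stays or exits permanently. Neither observes the other's moves. If Player $i$ stays for $t_i$ rounds, she receives $\sum_{t\le t_i}r_{i,t}(\omega,t_{-i})$. The game has *complementarities* if every $r_{i,t}$ is nondecreasing in $t_{-i}$.

**Theorem 2.** *In two-player exit games with complementarities, the linear program is exact for EFCE with the social-welfare objective. A welfare-optimal EFCE can be computed in polynomial time.*

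## 4 From a Gap to Hardness

We compare an extension $\Gamma'$ with $\Gamma$ by averaging out the signals. For $v'\in\mathcal V(\Gamma')$, define its *projection* by
$$(Pv')[\sigma_1,\sigma_2]=\mathbb E_{s_1,s_2}\,v'[\sigma_1^{s_1},\sigma_2^{s_2}],$$
where $\sigma_i^{s_i}$ is the copy of $\sigma_i$ with signal list $s_i$.

**Definition 3.** A distribution over pairs of plans in $\Gamma'$ *implements $v$ uniformly* if the following holds for each leaf $z$, each pair $(\sigma_1,\sigma_2)$ along $z$, and each player. Under $P_z$, conditional on any possible complete signal list of that player, the recommended plans play $\sigma_1$ and $\sigma_2$ with probability $v[\sigma_1,\sigma_2]$.

**Lemma 1.** *Let $\Gamma'$ be a sunspot extension.*

1. *Projection maps $\mathcal V(\Gamma')$ into $\mathcal V$ and $\mathcal E(\Gamma')$ into $\mathcal E$, and it preserves the objective.*
2. *If $\Gamma'$ is noisy, projection maps $\Xi(\Gamma')$ into $\mathcal V^\circ$.*
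3. *A uniform implementation of $v\in\mathcal E$ is an equilibrium of $\Gamma'$ with value $f(v)$.*

Our main technical result makes no reference to payoffs.

**Theorem 3.** *Fix a two-player game and a rational polytope $\mathcal K\subseteq\mathcal V$ that meets $\mathcal V^\circ$ and misses $\Xi$. For some $\delta_0>0$, it is NP-hard to distinguish noisy extensions in which*

- *some point of $\mathcal K$ can be implemented uniformly, from those in which*
- *every correlation plan projects to a point at distance at least $\delta_0$ from $\mathcal K$.*

*Proof of Theorem 1 and Corollary 1.* Ignoring the signals implements any point of $\Xi$ uniformly, so Lemma 1 gives the first part of the theorem.

For the second part, apply Theorem 3 to $\mathcal K=\mathcal E\cap\{f\ge c\}$. By compactness, there is $\delta>0$ such that every $v\in\mathcal E$ with $f(v)>c-\delta$ is at distance less than $\delta_0$ from $\mathcal K$. Lemma 1 now translates the two cases into the claimed bounds on $\mathrm{OPT}(\Gamma')$.

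Lemma 1 also gives $\mathrm{OPT}(\Gamma)\le\mathrm{OPT}(\Gamma')\le\mathrm{LP}(\Gamma')\le\mathrm{LP}(\Gamma)$ for every extension. Together with the second part, this proves the corollary. ∎

Appendix B proves Theorem 3. We first construct symmetric signals that reach $\mathcal K$, and weaken them until $\mathcal K$ is only just reachable. We then add tests that cost nothing when a given formula is satisfiable. When it is not, the tests force certain plans to be rare. After those plans are discarded, the tests force further plans to be rare, until none remain.

## 5 Conclusions

For every two-player game, noisy payoff-irrelevant signals either leave the optimal correlated equilibrium value unchanged or make it NP-hard to approximate. Under the conditions of Proposition 1, the von Stengel–Forges program marks the boundary.

Our constants depend on the game, and we have not optimized them. The classification of noiseless extensions remains open; the third example shows that it must include algorithms of a different kind. We also leave games with more than two players open.

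## Broader Impact

This work is theoretical. It suggests caution when simplifying a model for mediation: signals that change neither payoffs nor beliefs about the original game can determine both what a mediator can achieve and whether it can be computed.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
2. V. Auletta, D. Ferraioli, A. Rai, G. Scarpa, A. Winter. Belief-invariant and quantum equilibria in games of incomplete information. arXiv:1605.07896.
3. P. Austrin, V. Guruswami, J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.*, 2017.
4. L. Barto, S. Butti. Weisfeiler-Leman invariant promise valued CSPs. *CP*, 2022.
5. L. Blume, W. Zame. The algebraic geometry of perfect and sequential equilibrium. *Econometrica*, 1994.
6. Y. Bugeaud. *Approximation by Algebraic Numbers*, Appendix A. Cambridge University Press, 2004.
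7. V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.
8. G. Farina, T. Bianchi, T. Sandholm. Coarse correlation in extensive-form games. *AAAI*, 2020.
9. G. Farina, T. Sandholm. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. *NeurIPS*, 2020.
10. S. Hart, D. Schmeidler. Existence of correlated equilibria. *Math. Oper. Res.*, 1989.
11. S. Huang. Improved hardness of approximating chromatic number. *APPROX*, 2013.
12. S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.
13. V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.*, 2015.
14. Q. Liu. Correlation and common priors in games with incomplete information. *J. Econ. Theory*, 2015.
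15. S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 1994.
16. J. Thapper, S. Živný. The complexity of finite-valued CSPs. *JACM*, 2016.
17. B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.
18. B. Zhang, G. Farina, A. Celli, T. Sandholm. Optimal correlated equilibria in general-sum extensive-form games: fixed-parameter algorithms, hardness, and two-sided column-generation. *EC*, 2022.

## Appendix A: Projections and Exactness

### A.1 Proof of Lemma 1

(1) For a constraint of $\mathcal V$, choose a leaf $z$ along which its pairs lie. Averaging the corresponding constraints of $\mathcal V(\Gamma')$ under $P_z$ proves it for $Pv'$. The same averaging preserves the objective.

The gain (1) at $Pv'$ is the sum, over signal lists $s$ at $I$, of the gains of the corresponding deviations at $(I,s)$ that ignore later signals. For normal-form coarse deviations the sum has one term. Hence nonpositive gains project to nonpositive gains.

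(2) Consider a pair of pure plans. If one plays $\sigma_1$ under some signal list and the other plays $\sigma_2$ under some signal list, those lists occur together with positive probability. The projection is therefore rectangular. Taking mixtures gives the claim.

(3) Consider a deviation of Player 1 at $(I,s)$ with continuation $\pi'$. For each later sequence $\sigma$, let $\bar\pi[\sigma]=\mathbb E(\pi'[\sigma^{s'}]\mid s)$, where $s'$ is her list there. The laws of her lists are consistent under truncation, so $\bar\pi$ is a mixed continuation in sequence form. By uniformity, her gain is $\Pr(s)$ times (1) with continuation $\bar\pi$, which is nonpositive. For normal-form coarse deviations, take $s$ empty. Player 2 is symmetric. ∎

### A.2 Proof of Proposition 1

In the first case, strictly positive vectors are dense in $\mathcal E$, and they are rectangular.

In the second case, $u\mapsto\mathcal E(u)$ is a semialgebraic correspondence with nonempty compact values. Such a correspondence is continuous outside a set of lower dimension [5]. Take a continuity point $u$, a point $v\in\mathcal E(u)$, and a small closed ball $U$ around $v$. For $w\in\mathcal V$, define
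$$u_1^w(t_1,t_2,a,b)=(1-\gamma)u_1(t_1,t_2,a,b)+\gamma\sum_{b'}w[\varnothing,(t_2,b')]\,u_1(t_1,t_2,a,b'),$$
and define $u_2^w$ symmetrically.

For small $\gamma>0$, the sets $\mathcal E(u^w)\cap U$ are all nonempty. They are convex and have closed graph, so Kakutani's theorem on $\mathcal V\cap U$ gives $w\in\mathcal E(u^w)\cap U$. The gains at $w$ under $u^w$ equal the gains at $(1-\gamma)w+\gamma w^\times$ under $u$. This last point is rectangular, belongs to $\mathcal E(u)$, and can be made arbitrarily close to $v$. ∎

### A.3 Proof of Theorem 2

Let $W_I(v)$ be the expected payoff that the owner of $I$ collects from $I$ onward, weighted by the probability of reaching $I$. Exiting when told to stay at $I$ gains $-W_I(v)$. Hence $\mathcal E\subseteq\mathcal E'=\{v\in\mathcal V:W_I(v)\ge0\text{ for all }I\}$.

Maximize welfare over $\mathcal E'$, and apply the standard threshold rounding to the solution. That is, draw one uniform number in $(0,1]$, and recommend staying at $I$ when it is at most the marginal probability of $(I,\text{stay})$. This preserves all marginals. For each $\omega$, it also maximizes every joint probability $\Pr(t_1\ge t,\,t_2\ge t')$ given the marginals. By complementarity, welfare and every $W_I$ are sums of marginal terms and nonnegative multiples of these joint probabilities. The rounded distribution $\mu$ is thus optimal in $\mathcal E'$, and it has polynomial support.

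Every deviation splits into deviations triggered at the first disobeyed recommendation. So it remains to rule out a profitable deviation that stays at some $I$ when told to exit.

Suppose one exists. Choose its continuation optimally by backward induction, so that its continuation value is nonnegative everywhere. Modify $\mu$ to recommend this deviation. For the deviator, $W$ increases at $I$ and its predecessors, and it does not decrease elsewhere. For the opponent, neither $W$ nor the payoff decreases, because the deviator only stays longer. We obtain a point of $\mathcal E'$ with greater welfare, a contradiction.

Thus $\mu$ is an EFCE attaining the maximum over $\mathcal E'$, and hence over $\mathcal E$. ∎

## Appendix B: Proof of Theorem 3

The game and $\mathcal K$ are fixed. We will choose a large constant $m$. Exponents written $O(1)$ do not depend on $m$.

### B.1 Decks of Cards

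Choose $\sum_jp_jv_j\in\mathcal K$ with every $v_j$ rectangular. Once their supports are fixed, the conditions on the vectors $p_jv_j$ are rational linear equations and inequalities, some strict. We may therefore take them rational. For a small rational $\gamma>0$, each
$$w_j=(v_j-\gamma v_j^\times)/(1-\gamma)$$
lies in $\mathcal V$ and has the marginals of $v_j$. Let $R\ge2$ be a common denominator of all $w_j$.

The *deck game* uses one independent deck of $R$ cards for each $j$. In deck $j$, each player starts with the pile $S_i(\varnothing)=[R]$. When she reaches $I$, chance splits $S_i(\sigma(I))$ into piles $S_i(I,a)$ and shows her the split. The deal maintains
$$|S_1(\sigma_1)\cap S_2(\sigma_2)|=R\,w_j[\sigma_1,\sigma_2]\tag{2}$$
for all piles dealt so far.

Explicitly, suppose Player 1 is to move. The unsplit piles of Player 2 partition $[R]$. For each such pile $S_2(\tau)$, split $S_1(\sigma(I))\cap S_2(\tau)$ uniformly into parts of sizes $R\,w_j[(I,a),\tau]$. The first family of constraints of $\mathcal V$ makes this possible. The second gives (2) for Player 2's other piles. Her moves are treated symmetrically.

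Let $G$ be the product of the symmetric groups of the decks. Let $X$ be the set of pairs of pure plans of the deck game. We call its elements *states* and put $q=|X|$. The group $G$ acts on states by relabeling cards.

For $x,y\in X$, let $A(x,y)$ be the projection when Player 1 uses her plan from $x$ and Player 2 uses her plan from $y$. Put $B(x,y)=A(x,y)^\times$ and $\Delta=A-B$.

**Lemma 2.** *The deck game is a sunspot extension. Its signal laws are $G$-invariant, and $G$ is transitive on the possible lists at each information set. For $g,h\in G$,*
$$A(gx,gy)=A(x,y),\qquad B(gx,hy)=B(x,y),\qquad \operatorname{avg}_{g}\Delta(gx,y)=0.$$
*For each $j$, some state $x^j$ satisfies $(B+(1-\gamma)\Delta)(x^j,x^j)=v_j$.*

*Proof.* The deal commutes with relabeling. By (2), the pair of lists at two given information sets is determined up to relabeling, and so is a single list. Their laws are therefore uniform on orbits that do not depend on the leaf. This gives the first assertions and the first two identities.

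Relabeling one player's cards uniformly makes the two lists independent, which gives the third identity. Finally, let $x^j$ instruct both players to choose the pile containing card 1 of deck $j$. Then $A(x^j,x^j)=w_j$ and $B(x^j,x^j)=v_j^\times$. ∎

For $-1/(|G|-1)\le r\le1$, let $L(r)$ be the deck game in which Player 1's cards are secretly relabeled. Each nonidentity element of $G$ is used with probability $(1-r)/|G|$, and the identity is used otherwise. In $L(r)$, the states $x,y$ produce the projection $(B+r\Delta)(x,y)$.

### B.2 The Critical Template

Put $\kappa=1/|G|$, and fix a rational $\theta$ with $0<\theta<\min\{\gamma,\operatorname{dist}(\mathcal K,\Xi)\}$. For a *pattern* $\mathbf x\in X^m$, define
$$T_\rho(\mathbf x)=(1-\theta)\operatorname{avg}_{u}(B+\rho\Delta)(x_u,x_u)+\theta\operatorname{avg}_{u\ne u'}(B-\kappa\Delta)(x_u,x_{u'}).$$
This is invariant under permutations of positions and under the simultaneous action of $G$.

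Call $\rho$ *feasible* if $\operatorname{conv}T_\rho(X^m)$ meets $\mathcal K$. The feasible set is closed. Zero is infeasible, because $T_0(\mathbf x)$ is within $\theta$ of $\Xi$. For independent uniform $g_1,\dots,g_m\in G$, Lemma 2 gives
$$\mathbb E\,T_\rho(g_1x,\dots,g_mx)=(B+(1-\theta)\rho\Delta)(x,x)=T_\rho(x,\dots,x)+\theta\kappa\Delta(x,x).\tag{3}$$
Hence $\bar\rho=(1-\gamma)/(1-\theta)<1$ is feasible. Let $\rho^*>0$ be the infimum of the feasible rationals in $[0,\bar\rho]$, and write $T=T_{\rho^*}$.

**Lemma 3.** *There is a positive integer $a$, independent of $m$, such that every nonempty $G$-invariant $Y\subseteq X$ has an affine function $\ell_Y$ with these properties:*

1. *$\ell_Y\ge0$ on $\mathcal K$, and $\ell_Y(T(\mathbf x))\le1$ on $X^m$.*
2. *On $Y^m$, the value $\ell_Y(T(\mathbf x))$ is either $0$ or at most $-m^{-a}$.*
3. *This value is negative for some constant pattern in $Y^m$.*

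*Proof.* Let $\mathcal P=\operatorname{conv}T(Y^m)$. We first find an affine $\ell$ that is nonnegative on $\mathcal K$, nonpositive on $\mathcal P$, and negative at a constant pattern. If $\mathcal P$ misses $\mathcal K$, strict separation suffices. So assume $0\in\mathcal P-\mathcal K$.

Suppose that $\Delta(x,x)\in\operatorname{cone}(\mathcal P-\mathcal K)$ for every $x\in Y$. For all small $t>0$, there are then distributions $\mu_x$ on $Y^m$ and points $k_x\in\mathcal K$ with
$$\mathbb E_{\mu_x}T-k_x=t(1-\theta)\Delta(x,x).$$
In the spirit of [10], take a stationary distribution $\nu$ of the Markov chain that moves from $x$ to a random entry of a pattern drawn from $\mu_x$. Under $\mu=\sum_x\nu_x\mu_x$, a random entry has law $\nu$. Therefore
$$\mathbb E_\mu T_{\rho^*-t}=\sum_x\nu_xk_x\in\mathcal K.$$
Choosing $\rho^*-t$ positive and rational contradicts the definition of $\rho^*$.

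By Farkas' lemma, there are thus $x\in Y$ and a linear $\lambda$ that is nonpositive on $\mathcal P-\mathcal K$ and positive at $\Delta(x,x)$. Take $\ell=\lambda-\min_{\mathcal K}\lambda$. The left side of (3) belongs to $\mathcal P$, so $\ell(T(x,\dots,x))<0$.

It remains to bound the numbers. After multiplication by a fixed integer times $m(m-1)$, the coordinates of $T_\rho(\mathbf x)$ and of the vertices of $\mathcal K$ are integer polynomials in $\rho$, of degree at most one and with coefficients $O(m^2)$. The dimension is fixed, so minors formed from these vectors have bounded degree and coefficients $m^{O(1)}$.

Feasibility means that $0$ is in the convex hull of the vectors $T_\rho(\mathbf x)-k$, with $k$ a vertex of $\mathcal K$. By Cramer's rule, this depends only on the signs of their minors. Since $\rho^*$ is on the boundary of the feasible set, it is a root of a minor that is not identically zero. Liouville's inequality [6] now says that an integer polynomial of bounded degree with coefficients $m^{O(1)}$ either vanishes at $\rho^*$ or has absolute value at least $m^{-O(1)}$ there.

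Choose $\ell$ as a basic solution of the inequalities above, writing the strict one as $\ell(T(x,\dots,x))\le-1$. After positive scaling to clear denominators, each $\ell(T(\mathbf x))$ is the value of such a polynomial. It is therefore zero or has absolute value between $m^{-O(1)}$ and $m^{O(1)}$. Rescaling proves the lemma. ∎

Call a pattern *$Y$-tight* if it belongs to $Y^m$ and $\ell_Y(T(\mathbf x))=0$. Call $x\in Y$ *$Y$-critical* if it minimizes $\ell_Y(T(x,\dots,x))$. The critical states form a nonempty $G$-invariant set.

**Lemma 4.** *Let $h\ge1$ and $m\ge8qh$. Suppose a $Y$-tight pattern contains a $Y$-critical state $x$. Then there are a state $y$ occurring at least $h$ times in it, a function $\zeta:X\to\mathbb R$ with $\zeta(x)=1$ and $\zeta(y)=0$, and an interval of length one with the following property. Every $Y$-tight pattern $\mathbf x'$ containing both $x$ and $y$ has $\sum_u\zeta(x'_u)$ in that interval.*

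*Proof.* Write $\ell_Y(T(\mathbf x))=\operatorname{avg}_{u\ne u'}C(x_u,x_{u'})$ with $C$ symmetric. Then $C(x,x)=-D<0$, and $C(y,y)\ge-D$ on $Y$. Applying nonpositivity to a pattern with $\lfloor m/2\rfloor$ copies of one state and $\lceil m/2\rceil$ of another shows that $C\le D$ on $Y^2$.

Consider any tight pattern with $x$ at position $u$ and $y\ne x$ at position $u'$. Replacing either state by the other cannot increase the average. Hence
$$C(y,y)-C(x,y)\le\sum_{i\ne u,u'}\big(C(x,x_i)-C(y,x_i)\big)\le C(x,y)-C(x,x).\tag{4}$$
This interval has length $d_y=2C(x,y)-C(x,x)-C(y,y)\ge0$. If $d_y=0$, replacing $y$ by $x$ preserves tightness.

Suppose $d_y=0$ for every $y\ne x$ occurring at least $h$ times in the given pattern. Repeated replacement yields a tight pattern equal to $x$ outside at most $qh$ positions. At least three quarters of its ordered pairs contribute $-D$, and the others contribute at most $D$. This contradicts tightness.

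So some such $y$ has $d_y>0$. Put $\psi(w)=C(x,w)-C(y,w)$ and $\zeta(w)=(\psi(y)-\psi(w))/d_y$. The claim follows from (4). ∎

### B.3 Two Hard Problems

A *system* is a finite vertex set with an explicit distribution on tuples of a fixed length. A coloring is *rainbow* if each tuple receives distinct colors. Tuples may have repeated entries. All reductions below start from the same formula $\Phi$ and take polynomial time for fixed parameters.

We use two known results.

- **Label Cover [1].** For each $\epsilon>0$ there are $N$ and a reduction to bipartite graphs with maps $\pi_e:[N]\to[N]$ on their edges. An edge $e=(u,w)$ is satisfied if $\pi_e$ sends the label of $u$ to that of $w$. If $\Phi$ is satisfiable, all edges can be satisfied. Otherwise, at most an $\epsilon$ fraction can.
- **Coloring [12].** For each $M$ there are $Q\ge2$ and a reduction to graphs of bounded degree. If $\Phi$ is satisfiable, the graph is $Q$-colorable. Otherwise, every independent set has density less than $Q^{-M}$. Khot states his theorem for colorings; the bound on independent sets is what its soundness proof establishes. See also [11].

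The next proof uses the bounded-junta decoding familiar from promise constraint satisfaction [3].

**Lemma 5.** *For each $q$ there are $\beta>0$ and a reduction to systems of triples with terminals $o_0,o_1,o_2$ such that:*

1. *If $\Phi$ is satisfiable, there is a rainbow 3-coloring giving $o_i$ color $i$.*
2. *Otherwise, every real labeling with at most $q$ values and terminal values $(1,0,0)$ has this property: with probability at least $\beta$, the sum over a random triple differs from $1$ by at least $\beta$.*

*Proof.* Use Label Cover with $\epsilon<1/(2q)$. Create vertices $(u,\mathbf a)$ for every Label Cover vertex $u$ and $\mathbf a\in\mathbb Z_3^N$. For each edge $e=(u,w)$, identify $(w,\mathbf b)$ with $(u,\mathbf b\circ\pi_e)$. Identify every $(u,(i,\dots,i))$ with $o_i$.

To draw a triple, take the left endpoint $u$ of a random edge, and uniform $\mathbf a\in\mathbb Z_3^N$ and $\mathbf d\in\{1,2\}^N$. Output $(u,\mathbf a),(u,\mathbf a+\mathbf d),(u,\mathbf a+2\mathbf d)$. If $\Phi$ is satisfiable, color $(u,\mathbf a)$ by the coordinate of $\mathbf a$ indexed by the label of $u$.

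Put $\beta=1/(5N^26^N)$, and suppose a labeling violates the second assertion. Write $F_u(\mathbf a)$ for its values. For at least half of the edges, every triple at the left endpoint $u$ has sum within $\beta$ of 1. Call such $u$ good.

If $\chi\in\mathbb Z_3^N$ has at least two nonzero coordinates, some $\mathbf d\in\{1,2\}^N$ satisfies $\chi\cdot\mathbf d=0$. For this $\mathbf d$, the Fourier coefficient of the triple sum at $\chi$ is $3\widehat F_u(\chi)$. Thus $|\widehat F_u(\chi)|\le\beta$ for good $u$. It follows that $F_u$ is within $1/(5N^2)$ of a sum of real functions of single coordinates.

Let $J_u$ be the set of coordinates whose change alone can alter $F_u$ by at least $1/N^2$. For good $u$, switch these coordinates one at a time from the minimizers of their summands to the maximizers. Each switch increases $F_u$ by at least $1/N^2-4/(5N^2)>0$. Hence $|J_u|<q$.

For a right vertex $w$, we have $F_w(\mathbf 0)=1$ and $F_w(\mathbf 1)=0$. Label $w$ by a coordinate $j$ that can alter $F_w$ by at least $1/N$. For every edge $e=(u,w)$, the identity $F_w(\mathbf b)=F_u(\mathbf b\circ\pi_e)$ shows that $\pi_e^{-1}(j)$ meets $J_u$. Labeling good vertices uniformly from $J_u$ satisfies an expected fraction at least $1/(2q)$. So $\Phi$ is satisfiable. ∎

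**Lemma 6.** *For positive integers $k,b$ and all large $m$, there is a reduction to systems of $2^k$-tuples such that:*

1. *If $\Phi$ is satisfiable, there is a rainbow coloring with at most $m$ colors.*
2. *Otherwise, each vertex set of density at least $m^{-b}$ contains a random tuple with probability at least $m^{-O(1)}$.*

*Proof.* Apply the coloring theorem with $M=3+2k(b+2)$, obtaining a graph on $U$. Put $\epsilon=2Q^{-M}$. In the unsatisfiable case, a set of density at least $\epsilon$ contains a matching of at least $\epsilon|U|/4$ edges. Since degrees are bounded, this is at least a constant fraction $\epsilon'$ of all edges.

Let $j=\lfloor\log_Qm^{1/k}\rfloor$ and $W=U^j$. Draw an edge on $W$ by choosing a uniform coordinate, a common uniform prefix before it, a graph edge at that coordinate, and independent uniform suffixes. Coordinatewise coloring uses $Q^j$ colors.

In the unsatisfiable case, let $S\subseteq W$ have density $d\ge m^{-b-1}$. For large $m$, we have $d>(4\epsilon)^j$. Call a child of a prefix *heavy* if the density of $S$ below it is at least half the density below the prefix. Call a prefix *spread* if at least an $\epsilon$ fraction of its children are heavy.

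Start with the empty prefix, and at each level retain the heavy children of retained prefixes that are not spread. At level $i$, the retained prefixes have measure at most $\epsilon^i$, and each has $S$-density at least $d2^{-i}$. Heavy children carry at least half of their parent's mass of $S$.

If spread prefixes never carried more than half of the retained mass, level $j$ would give $d4^{-j}\le\epsilon^j$, a contradiction. At the first level where they do, they have measure at least $d4^{-j}$. Thus $S$ contains a random edge with probability at least
$$j^{-1}\,d4^{-j}\,\epsilon'\,(d2^{-j})^2\ge m^{-O(1)}.$$

Now define tuples on $W^i$ recursively, starting from the empty word at $i=0$. Draw an edge $(w,w')$ and two independent tuples on $W^{i-1}$. Prefix $w$ to the entries of the first and $w'$ to those of the second, and concatenate. At $i=k$, coordinatewise coloring is rainbow and uses $Q^{jk}\le m$ colors.

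For a set of density $d$, at least a $d/2$ fraction of the first-coordinate fibers have density at least $d/2$. Since $m^{-b}2^{-k}\ge m^{-b-1}$ for large $m$, induction on $i$ proves the second assertion. ∎

### B.4 Testing for Critical States

Consider a system of $m$-tuples and an assignment of states to its vertices. Let $\operatorname{dens}(x)$ be the probability that a random entry of a random tuple has state $x$. Let $\operatorname{loose}(Y)$ be the probability that a random tuple is not $Y$-tight.

**Lemma 7.** *For each positive integer $b$ there is a positive integer $b'$ such that the following holds for all large $m$, with $\alpha=m^{-b}$. From $\Phi$ and a system $H$ of $m$-tuples, one can construct a system $H'$ such that:*

1. *With probability $1-\alpha/4$, its tuple is drawn from one of several copies of $H$.*
2. *If $\Phi$ is satisfiable and $H$ has a rainbow $m$-coloring, so does $H'$.*
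3. *If $\Phi$ is unsatisfiable, then every assignment, every nonempty $G$-invariant $Y$, and every $Y$-critical $x$ satisfy*
$$\operatorname{loose}(Y)\ge m^{-b'}\big(\operatorname{dens}(x)-\alpha\big).$$

*Proof.* Take $\beta$ from Lemma 5, an integer $n>1/\beta$, and $k$ with $2^k\ge2n+1$. Let $W$ be the vertex set supplied by Lemma 6 with exponent $b+1$. Make one copy of $H$ for each $w\in W$.

With probability $1-\alpha/4$, draw a tuple from a uniformly random copy. Otherwise, proceed as follows.

1. Draw a random entry $o$ of a random tuple of $H$, and a tuple $(w_1,\dots,w_{2^k})$ from Lemma 6. Complete $((w_1,o),\dots,(w_{2^k},o))$ to an $m$-tuple $e$, using new vertices reserved for this choice.
2. With probability $1/2$, output $e$.
3. Otherwise, choose $n$ disjoint ordered triples of positions uniformly. Each ordered triple of positions of $e$ has its own copy of the system of Lemma 5, whose terminals are the vertices at those positions. Replace each chosen triple by an independent triple from its copy, and output the result.

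In the satisfiable case, color $(w,o)$ by the sum of the colors of $w$ and $o$ modulo $m$. Give the new vertices of each $e$ its missing colors. Extend the coloring to each copy from Lemma 5 using the three colors of its terminals. Every tuple is then rainbow.

In the unsatisfiable case, it suffices to show that $\operatorname{dens}(x)\ge\alpha$ implies $\operatorname{loose}(Y)\ge m^{-O(1)}$. Under this hypothesis, with probability at least $\alpha/4$ over $o$, at least an $\alpha/4$ fraction of the vertices $(w,o)$ have state $x$. By Lemma 6, the first $2^k$ entries of $e$ all have state $x$ with probability at least $m^{-O(1)}$.

Fix such an $e$. If it is not tight, step 2 detects this. If it is tight, apply Lemma 4 with $h=4n+1$ to obtain $y$ and $\zeta$. Reserve one occurrence each of $x$ and $y$, and select $2n$ further disjoint triples of positions with states $(x,y,y)$.

Apply Lemma 5 to the $\zeta$-values in their copies. For at least $n$ of these triples, replacement changes the sum by at least $\beta$ in a common direction with probability at least $\beta/2$. Step 3 makes all $n$ such changes with probability at least $m^{-3n}(\beta/2)^n$. The total sum then moves by more than one, while $x$ and $y$ remain present. By Lemma 4, the output is not tight. ∎

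### B.5 The Reduction

**The system.** Set $\alpha_{q-1}=1/m$. For $j=q-1,\dots,0$, let $\eta_j=m^{-b'}$ be the coefficient that Lemma 7 provides for $\alpha_j$, and set
$$\alpha_{j-1}=\alpha_j\eta_jm^{-a-3}.$$
There are only $q$ steps, so all exponents are independent of $m$. Fix $m>4q+1$ large enough for every step.

Start with one tuple of $m$ distinct vertices, and apply Lemma 7 with $\alpha_{q-1},\dots,\alpha_0$ in that order. Call the result $H$. If $\Phi$ is satisfiable, $H$ has a rainbow $m$-coloring.

The applications after the one using $\alpha_j$ make copies and add tuples of total probability at most $\alpha_j$. Hence, if $\Phi$ is unsatisfiable, every assignment and every $Y$-critical $x$ satisfy
$$\operatorname{dens}(x)\le2\alpha_j+\operatorname{loose}(Y)/\eta_j\qquad(0\le j<q).\tag{5}$$
By linearity, this also holds in expectation for random assignments.

**The game.** Choose a feasible rational $\rho\in[\rho^*,\bar\rho]$ and positive rationals $\iota,\delta_0$. Take $\rho-\rho^*$, $\iota$ and $\delta_0$ so small that every $\ell_Y$ is at least $-\alpha_{-1}$ within distance $\rho-\rho^*+\iota+\delta_0$ of $\mathcal K$.

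The extension $\Gamma'$ begins with a lottery. Each player learns only one vertex of $H$ from it, and later sees her cards.

| Probability | Vertices shown | Game played |
|---|---|---|
| $p_1=1-\theta-\iota/m$ | the same uniform position of a random tuple | $L((1-\theta)\rho/p_1)$ |
| $p_2=\theta-\iota+\iota/m$ | two distinct uniform positions of a random tuple | $L(-\theta\kappa/p_2)$ |
| $\iota$ | independent uniform positions of two independent tuples | $L(0)$ |

For small $\iota$, all parameters are in range. The lottery is independent of the original game, and its last row makes all combinations of signals possible. Thus $\Gamma'$ is a noisy extension of polynomial size.

A pair of pure plans in $\Gamma'$ is an assignment of states to the vertices. If the last row used a single tuple, the projection would be exactly the mean of $T_\rho$ over the tuples of $H$. The actual projection is within $\iota$ of that mean.

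**Completeness.** Suppose $H$ has a rainbow coloring. Choose a distribution $\mu$ on patterns with $v=\mathbb E_\mu T_\rho\in\mathcal K$. By averaging, make $\mu$ invariant under $G$ and under permutations of positions. The mediator draws $\mathbf x\sim\mu$ and assigns $x_u$ to every vertex of color $u$.

In the last row, the two colors are independent and uniform, just as they would be with a single tuple. The projection is therefore exactly $v$.

Now condition on one player's vertex. The rows still have probabilities $p_1,p_2,\iota$. The opponent's color is respectively the same, uniform among the other colors, or uniform. By invariance under permutations, the joint law of the row and the two states does not depend on that vertex.

Next, applying any $g\in G$ to all states and all displayed cards preserves their joint law and the recommended actions. Since $G$ is transitive on the player's lists of cards, conditioning on her list changes no recommendation probability. So $v$ is implemented uniformly.

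**Soundness.** Suppose $\Phi$ is unsatisfiable and some random assignment projects within $\delta_0$ of $\mathcal K$. Put $Y_0=X$, and obtain $Y_{j+1}$ by deleting the $Y_j$-critical states. This reaches $Y_r=\emptyset$ for some $r\le q$. Let $d_j$ be the expected total density of states outside $Y_j$. Then $d_0=0$ and $d_r=1$.

A random tuple has a state outside $Y_j$ with probability at most $md_j$. By our choice of constants, the mean of $\ell_{Y_j}(T)$ is at least $-\alpha_{-1}$. Lemma 3 gives
$$\mathbb E\operatorname{loose}(Y_j)\le md_j+m^a(md_j+\alpha_{-1})\le m^{a+2}(d_j+\alpha_{-1}).$$

We claim that $d_j\le4q\alpha_{j-1}$. This holds at $j=0$. If it holds at $j$, summing (5) over the $Y_j$-critical states yields
$$d_{j+1}\le4q\alpha_{j-1}+2q\alpha_j+\frac{q(4q+1)}{m}\,\alpha_j\le4q\alpha_j.$$
Consequently $1=d_r\le4q/m<1$, a contradiction. Every projection is therefore at distance at least $\delta_0$ from $\mathcal K$. ∎
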